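# An order barrier for finite sums of points and resolvents in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for equilibrium problems in Hadamard spaces replace weighted sums by nested two-point convex combinations. We study how well such combinations reproduce the barycenter of $N\ge3$ points with positive weights in a smooth, finite-dimensional Hadamard manifold. An explicit formula with fixed coefficients has error $O(D^4)$, where $D$ is the diameter of the points. A formula with fixed coefficients and higher order exists if and only if the manifold is a symmetric space. On any ball where the curvature tensor is not parallel, the best worst-case error of such formulas of depth $k$ is $k^{-3+o(1)}$.

In general, coefficients that depend on the points do not remove the barrier. We construct a real-analytic Hadamard 3-manifold, with curvature arbitrarily close to $-1$, and three points for which every construction of depth $k$ misses the barycenter by at least $ck^{-3}$. In particular, this barycenter lies outside the convex hull of the points. If the constants may depend only on a lower curvature bound and on $D$, the sharp worst-case rate for three points is $k^{-2}$. It is attained by iterating a finite sum of resolvents.

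## 1. INTRODUCTION

Many problems of optimization theory can be written as an Equilibrium Problem (EP). For a set $C$ and a bifunction $f:C\times C\to\mathbb R$, one seeks
$$x^*\in C\quad\text{with}\quad f(x^*,y)\ge0\quad\text{for all }y\in C.\tag{1.1}$$
Kumam and Chaipunya [11] studied the resolvent $J^f_\lambda$ and the Proximal Point Algorithm (PPA) for (1.1) in Hadamard spaces. To treat several bifunctions at once, Izuchukwu, Aremu, Mebawondu and Mewomo [8] proposed the iteration
$$\begin{cases}y_n=\beta_0x_n\oplus\beta_1J^{f_1}_{\lambda_n}x_n\oplus\dots\oplus\beta_NJ^{f_N}_{\lambda_n}x_n,\\ x_{n+1}=\alpha_ng(x_n)\oplus\theta_nx_n\oplus\gamma_nTy_n,\end{cases}\tag{1.2}$$
where $g$ is a contraction and $T$ is nonexpansive. Its finite sums are defined one geodesic at a time:
$$\bigoplus_{i=1}^N\beta_ia_i=(1-\beta_N)\Big(\bigoplus_{i=1}^{N-1}\frac{\beta_i}{1-\beta_N}a_i\Big)\oplus\beta_Na_N.\tag{1.3}$$

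In a curved space, (1.3) depends on the order of the summands. This does no harm in [8], where the problems have a common solution. Without one, the natural target is an equilibrium of $\sum_i\beta_if_i$, and the accuracy of (1.3) as a substitute for a weighted sum matters. The basic case is
$$f_i(x,y)=\tfrac12d^2(y,a_i)-\tfrac12d^2(x,a_i).\tag{1.4}$$
Here every resolvent is a two-point convex combination, and the equilibrium of $\sum_i\beta_if_i$ is the barycenter of the $a_i$. In a Hilbert space, (1.3) gives it exactly. In general, Sturm obtained the following estimate.

**Theorem 1.1** ([16, Theorem 4.7 and its proof]). *Let $Y_1,Y_2,\dots$ be independent, identically distributed, square-integrable random points of a Hadamard space, with barycenter $b$. Put $x_1=Y_1$ and $x_{n+1}=\frac n{n+1}x_n\oplus\frac1{n+1}Y_{n+1}$. Then $\mathbb E\,d^2(x_n,b)\le\frac1n\mathbb E\,d^2(Y_1,b)$.*

Holbrook [7] proved deterministic convergence for positive definite matrices. Lim and Pálfia [13] obtained the deterministic rate $O(n^{-1/2})$ in Hadamard spaces, and Bačák [3] treated such methods as splitting PPAs. Their slowness is discussed in [6]. Gradient methods on manifolds converge linearly [1, 10], but they add tangent vectors, which is not among the operations in (1.2).

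On the negative side, the lower bounds in [5] concern oracle access to an unknown convex function. Lytchak and Petrunin [14] showed that convex hulls of three points fail to be closed in generic manifolds of dimension at least three. Neither result bounds the speed at which convex combinations can approach the barycenter.

We determine this speed and identify its geometric obstruction. For $N\ge3$ points with positive weights in a smooth, finite-dimensional Hadamard manifold, we prove the following.

- Iterating the finite sum of the resolvents of (1.4) gives the rate $n^{-2}$, with a constant depending only on a lower curvature bound and the diameter of the data. A corrected sum gives $n^{-3}$, and $n^{-4}$ on symmetric spaces (Theorem 3.7).
- For formulas with fixed coefficients, order four and the exponent three are optimal on **every** manifold that is not symmetric (Theorem 3.8). This characterizes symmetric spaces.
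- In the worst case, the rates $n^{-2}$ and $n^{-3}$ remain optimal in their respective settings when the coefficients are chosen with full knowledge of the manifold and the points (Theorem 3.10).

The second result is analogous to the order barrier of Sheng [15] and Suzuki [17] for splitting methods with positive coefficients. As in their work, one error term has a definite sign. Here that term is a sum of squared areas, and we bound it below in terms of the depth of the formula.

## 2. PRELIMINARIES

This section fixes notation and collects the standard facts used later.

### 2.1. Geometry of Hadamard manifolds

A *Hadamard manifold* $M$ is a smooth, finite-dimensional, complete, simply connected Riemannian manifold with sectional curvature $\sec\le0$. We write $(1-t)x\oplus ty=\exp_x(t\log_xy)$. This is a smooth function of $(x,y,t)$. Balls are convex, and the distance is jointly convex. If $\sec\ge-\kappa$, Hessian comparison for $d_p=d(\cdot,p)$ gives
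$$2\le\nabla^2d_p^2\le2\sqrt\kappa\,d_p\coth(\sqrt\kappa\,d_p)\le2+\tfrac23\kappa d_p^2.\tag{2.1}$$

*Normal coordinates at $o$* identify $M$ with $T_oM$ by means of $\exp_o$. In these coordinates, the squared length of $v$ at $x$ is
$$|v|^2+h_2(x,v)+h_3(x,v)+O(|x|^4|v|^2),\tag{2.2}$$
where $h_2=-\frac13R(x,v,v,x)$ and $h_3=-\frac16(\nabla_xR)(x,v,v,x)$, with the tensors evaluated at $o$ (see [12, Section 5]).

The manifold is *symmetric* if $x\mapsto-x$ is an isometry in normal coordinates at every point. By Cartan's theorem, this is equivalent to $\nabla R\equiv0$. We also need a classical polarization fact.

**Lemma 2.1.** *If $h_3\equiv0$, then $\nabla R=0$ at $o$.*

*Proof.* Put $S=(\nabla_wR)(x,v,v,x)$. Differentiating $h_3(x,v)=0$ with respect to $x$ in the direction $w$ gives $(\nabla_xR)(w,v,v,x)=-S/2$. Exchanging $x$ and $v$ gives $(\nabla_vR)(w,x,x,v)=-S/2$. By the second Bianchi identity, these two terms sum to $S$. Hence $S=0$. Thus the algebraic curvature tensor $\nabla_wR$ has zero sectional curvatures, so it vanishes. □

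### 2.2. Schemes and iterated hulls

**Definition 2.2.** A *scheme* in $a=(a_1,\dots,a_N)$ is a finite expression formed by the following rules. Each $a_i$ is a scheme of depth $0$. If $F_0,F_1$ are schemes and $t\in[0,1]$ is a constant, then
$$F=(1-t)F_0\oplus tF_1\tag{2.3}$$
is a scheme whose depth is one more than the larger of their depths. The *weights* of $F$ are the numbers $\beta_i$ such that $F(a)=\sum_i\beta_ia_i$ in Euclidean space.

Variables may be repeated. The sum (1.3), with any order and bracketing, is a scheme. By induction, as in [8, Lemma 3.1], a scheme with weights $\beta$ satisfies
$$d(F(a),F(a'))\le\sum_i\beta_id(a_i,a_i'),\qquad \psi(F(a))\le\sum_i\beta_i\psi(a_i),\tag{2.4}$$
whenever $\psi$ is convex on a convex set containing the $a_i$.

**Definition 2.3.** For $A\subset M$, put $\operatorname{co}_0A=A$. Let $\operatorname{co}_{k+1}A$ be the union of all geodesic segments with endpoints in $\operatorname{co}_kA$.

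The convex hull of $A$ is $\bigcup_k\operatorname{co}_kA$. The set $\operatorname{co}_kA$ contains every point obtainable in $k$ rounds of convex combinations. This holds however the coefficients are selected and however many combinations are made in each round.

### 2.3. Barycenters and resolvent operators

Let $\beta_i>0$ with $\sum_i\beta_i=1$, and put $D(a)=\max_{i,j}d(a_i,a_j)$. The *barycenter* $b_\beta(a)$ is the unique minimizer of $\sum_i\beta_id^2(\cdot,a_i)$. It is the unique point $b$ with
$$\sum_i\beta_i\log_ba_i=0,\tag{2.5}$$
and it lies in every closed convex set containing the $a_i$ (see [10, 16]). In particular, $d(b,a_i)\le D(a)$.

For a convex continuous function $h$, the resolvent of the bifunction $h(y)-h(x)$ is the proximal mapping of $h$ [11, Lemma 6.2]. For (1.4), this gives
$$J_\lambda^{f_i}x=\tfrac1{1+\lambda}x\oplus\tfrac\lambda{1+\lambda}a_i.\tag{2.6}$$

**Definition 2.4.** A scheme $F$ has *order $m$ for $\beta$* if, for every closed ball $B\subset M$, there is a constant $C$ such that
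$$d(F(a),b_\beta(a))\le C\,D(a)^m\qquad(a\in B^N).\tag{2.7}$$
For a closed ball $B$ of positive radius, we also define
$$E_k(B,\beta)=\inf_{\operatorname{depth}F\le k}\ \max_{a\in B^N}d(F(a),b_\beta(a)).$$
In both definitions, the weights of $F$ are allowed to differ from $\beta$.

## 3. MAIN RESULTS

In normal coordinates, the Euler–Lagrange equation of (2.2) reads
$$\ddot x=Q_3(x,\dot x)+Q_4(x,\dot x)+O(|x|^3|\dot x|^2),\qquad Q_j=\tfrac12\big(\partial_xh_{j-1}-(v\cdot\partial_x)\partial_vh_{j-1}\big).\tag{3.1}$$
The polynomial $Q_j(x,v)$ is homogeneous of degree $j-2$ in $x$ and of degree two in $v$. Let $G(t,s)=\min(t,s)(1-\max(t,s))$, so that $\int_0^1G(t,s)\,ds=t(1-t)/2$.

**Lemma 3.1.** *In normal coordinates at $o$, each scheme has an expansion*
$$F(u)=F^{[1]}(u)+F^{[3]}(u)+F^{[4]}(u)+O(|u|^5),$$
*locally uniformly in $o$. Here $F^{[j]}$ is a homogeneous polynomial of degree $j$, and $F^{[1]}$ is the Euclidean value of $F$. For (2.3), with $p=F_0^{[1]}(u)$, $q=F_1^{[1]}(u)$ and $j=3,4$,*
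$$F^{[j]}=(1-t)F_0^{[j]}+tF_1^{[j]}-\int_0^1G(t,s)\,Q_j\big((1-s)p+sq,\,q-p\big)\,ds.\tag{3.2}$$

*Proof.* We use induction on the depth, depth zero being trivial. The geodesic $x:[0,1]\to M$ from $F_0(u)$ to $F_1(u)$ satisfies
$$x(t)=(1-t)F_0(u)+tF_1(u)-\int_0^1G(t,s)\ddot x(s)\,ds.$$
Since $x$ and $\dot x$ are $O(|u|)$, equation (3.1) gives $\ddot x=O(|u|^3)$. Hence $x(s)=(1-s)p+sq+O(|u|^3)$ in the $C^1$ norm. Replacing $x$ by this straight segment changes $Q_3+Q_4$ by $O(|u|^5)$, which proves the claim. □

Estimates of the next type go back to Karcher [10]. Our proof uses the almost linear functions of Jost and Karcher [9].

**Lemma 3.2.** *If $-\kappa\le\sec\le0$, then every scheme $F$ with weights $\beta$ satisfies*
$$d(F(a),b_\beta(a))\le\tfrac23\kappa D(a)^3.$$

*Proof.* Write $b=b_\beta(a)$, $D=D(a)$ and $e=d(F(a),b)$, and assume $e>0$. Let $\gamma$ be the unit speed geodesic with $\gamma(0)=b$ and $\gamma(e)=F(a)$. Put
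$$\ell=\big(d^2_{\gamma(-D)}-d^2_{\gamma(D)}\big)/(4D).$$
Then $\ell(b)=0$ and $\ell(F(a))=e$. On the ball of radius $D$ about $b$, (2.1) gives $\|\nabla^2\ell\|\le\frac23\kappa D$. Therefore $\psi=\ell+\frac13\kappa D\,d_b^2$ is convex there, and Taylor's formula gives
$$\psi(a_i)\le\langle\nabla\ell(b),\log_ba_i\rangle+\tfrac23\kappa D^3.$$
By (2.4) and (2.5), $e\le\psi(F(a))\le\frac23\kappa D^3$. □

We now remove the cubic error. Define schemes $\Phi_\beta$ recursively, with $\Phi_\beta(a)=a_1$ for $N=1$. For $N\ge2$, let $a^{(i)}=(a_j)_{j\ne i}$ and $\beta^{(i)}=(\beta_j/(1-\beta_i))_{j\ne i}$, and put
$$P_i=(1-\beta_i)\Phi_{\beta^{(i)}}(a^{(i)})\oplus\beta_ia_i,\qquad \Phi_\beta(a)=\bigoplus_{i=1}^N\frac{1-\beta_i}{N-1}\,P_i.\tag{3.3}$$
The points $P_i$ are modelled on one step of the matrix mean of Bini, Meini and Poloni [4], which modifies that of Ando, Li and Mathias [2].

**Lemma 3.3.** *The scheme $\Phi_\beta$ has weights $\beta$ and order $4$ for $\beta$. If $M$ is symmetric, it has order $5$.*

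*Proof.* By induction, each $P_i$ has weights $\beta$, so $\Phi_\beta$ does too.

Lines through the origin are geodesics, so $Q_3(v,v)=0$. Since $Q_3$ is linear in its first variable, the last term of (3.2) for $j=3$ is $-\frac12t(1-t)Q_3(p,q-p)$. It vanishes when $p$ and $q$ lie on a line through the origin. Moreover, for any scheme $F$ with weights $\beta$ and any vector $x$,
$$F^{[3]}(u_1+x,\dots,u_N+x)=F^{[3]}(u)-\tfrac12\sum_j\beta_jQ_3\big(x,u_j-F^{[1]}(u)\big).\tag{3.4}$$
This follows by induction on the depth, using the decomposition of variance for the quadratic map $Q_3(x,\cdot)$.

We show by induction on $N$ that $\Phi_\beta^{[3]}(u)=0$ whenever $\sum_i\beta_iu_i=0$. The case $N=1$ is trivial. For $N\ge2$, the mean of $u^{(i)}$ is $m_i=-\beta_iu_i/(1-\beta_i)$. Define the linear map $Wx=\sum_j\beta_jQ_3(x,u_j)$. Since $Q_3(m_i,m_i)=Q_3(m_i,u_i)=0$, the induction hypothesis and (3.4) give
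$$\Phi^{[3]}_{\beta^{(i)}}(u^{(i)})=-\frac12\sum_{j\ne i}\frac{\beta_j}{1-\beta_i}Q_3(m_i,u_j-m_i)=-\frac{Wm_i}{2(1-\beta_i)}.$$
The vectors $m_i$ and $u_i$ are parallel, so $P_i^{[3]}=-\frac12Wm_i$. All $P_i^{[1]}$ vanish, so the outer sum in (3.3) creates no further cubic term. Thus
$$\Phi_\beta^{[3]}(u)=-\frac1{2(N-1)}W\sum_i(1-\beta_i)m_i=0.$$

Now take $o=b_\beta(a)$. Lemma 3.1, (2.5) and compactness give order $4$. If $M$ is symmetric, then $\Phi_\beta(-u)=-\Phi_\beta(u)$, so $\Phi_\beta^{[4]}=0$ as well. □

The lower bounds rest on the function given in polar coordinates on $\mathbb R^2$ by
$$\phi(y)=|y|\cos3\theta,\qquad\phi(0)=0.$$
Write $y\wedge v=y_1v_2-y_2v_1$. Direct computation shows that $\phi$ is $3$-Lipschitz and that
$$\phi(sy)=s\phi(y)\quad(s\in\mathbb R),\qquad D^2\phi(y)[v,v]=-8\cos3\theta\,\frac{(y\wedge v)^2}{|y|^3}\quad(y\ne0).\tag{3.5}$$

Given $u\in(\mathbb R^2)^N$, assign to each scheme a number $\mathcal A(F)\ge0$. It is zero at depth zero, and for (2.3) it is
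$$\mathcal A(F)=(1-t)\mathcal A(F_0)+t\mathcal A(F_1)+t(1-t)(p\wedge q)^2,\tag{3.6}$$
where $p=F_0^{[1]}(u)$ and $q=F_1^{[1]}(u)$.

**Lemma 3.4.** *If $\phi(u_i)\ge1$ for all $i$, then every scheme of depth at most $k$, where $k\ge1$, satisfies*
$$|F^{[1]}(u)|+\mathcal A(F)\ge(24k)^{-3}.$$

*Proof.* For $\tau>0$, put $\Psi(F)=\phi(F^{[1]}(u))+4\tau^{-3}\mathcal A(F)$. In (2.3), regard $\Psi(F)$ as a function of $t\in[0,1]$.

If $[p,q]$ avoids the disc $|y|<\tau$, this function is concave by (3.5). Otherwise, translate the segment by less than $\tau$ so that it passes through the origin. On the translated segment $\phi$ is affine, so our function is within $3\tau$ of a concave one. In both cases,
$$\Psi(F)\ge\min\{\Psi(F_0),\Psi(F_1)\}-6\tau.$$
By induction, $\Psi(F)\ge1-6k\tau$. Taking $\tau=1/(12k)$ gives $|F^{[1]}(u)|+4(12k)^3\mathcal A(F)\ge\frac12$, and the claim follows. □

The next lemma shows that $\mathcal A(F)$ appears in the quartic error wherever $\nabla R\ne0$.

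**Lemma 3.5.** *Let $N\ge3$, let $\beta$ be positive, and suppose that $\nabla R\ne0$ at $o$. There are $u,u^\perp\in(T_oM)^N$, both with $\beta$-mean zero, and $c>0$ such that*
$$|F^{[1]}(u)|+|F^{[4]}(u)|+|F^{[4]}(u^\perp)|\ge ck^{-3}\tag{3.7}$$
*for every $k\ge1$ and every scheme $F$ of depth at most $k$.*

*Proof.* By Lemma 2.1, $h_3$ does not vanish identically on some plane $\Pi\subset T_oM$. On $\Pi$, it is the product of $(x\wedge v)^2$ and a linear function of $x$. In a suitable orthonormal basis $e_1,e_2$ of $\Pi$, therefore,
$$h_3(x,v)=\eta x_1\omega^2,\qquad\omega=x\wedge v,\qquad\eta\ne0.$$
The $e_1$-component of $Q_4$ in (3.1) involves only derivatives tangent to $\Pi$. For $x,v\in\Pi$, it equals
$$\langle Q_4(x,v),e_1\rangle=\eta\big(\tfrac12\omega^2+2x_1v_2\,\omega+x_2v_1\,\omega\big).$$
Let $x^\perp=(-x_2,x_1)$. Adding the same expression for the rotated pair gives
$$\langle Q_4(x,v)+Q_4(x^\perp,v^\perp),e_1\rangle=2\eta\,\omega^2.$$
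Along the segment in (3.2), $\omega$ has the constant value $p\wedge q$. Comparing (3.2) with (3.6), we obtain by induction
$$\langle F^{[4]}(u)+F^{[4]}(u^\perp),e_1\rangle=-\eta\,\mathcal A(F)\qquad(u\in\Pi^N),\tag{3.8}$$
where $u^\perp=(u_i^\perp)_i$.

Split the indices into three nonempty groups with total weights $B_1,B_2,B_3$. For $i$ in group $j$, take
$$u_i=B_j^{-1}\big(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3\big).$$
Then $\sum_i\beta_iu_i=0$ and $\phi(u_i)\ge1$. Lemma 3.4 and (3.8) now give (3.7). □

To pass from Taylor coefficients to errors on a fixed ball, we need bounds that do not depend on the scheme. We apply, in a space of curves, the idea behind Whitehead's theorem on convex neighbourhoods [18].

**Lemma 3.6.** *Let $u\in(T_oM)^N$ and $m\in\mathbb N$. For every sufficiently small $r>0$, the curves $s\mapsto F(sru)$, written in normal coordinates, are bounded in $C^m[-1,1]$ uniformly over all schemes $F$.*

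*Proof.* The difference between the geodesic and the linear combination is smooth. It vanishes at $t=0,1$, and it vanishes together with its $y$-derivative at $y=x$. Hence
$$(1-t)x\oplus ty=(1-t)x+ty+t(1-t)\,\Gamma(x,y,t)[y-x,y-x]$$
for a smooth family $\Gamma$ of bilinear maps.

Let $\|\cdot\|$ be the Hilbert norm of the Sobolev space $W^{m+1,2}([-1,1];T_oM)$, which embeds in $C^m$. In this space, products and compositions with smooth functions are bounded on bounded sets. Thus, for curves $x,y$ in the unit ball, the last term above has norm at most $C_0t(1-t)\|x-y\|^2$, for some $C_0\ge1$.

Put $\rho=1/(2C_0)$. If $\|x\|,\|y\|\le\rho$, then
$$\|(1-t)x+ty\|\le\big(\rho^2-t(1-t)\|x-y\|^2\big)^{1/2}\le\rho-C_0t(1-t)\|x-y\|^2.$$
So the ball of radius $\rho$ is closed under pointwise geodesic combinations. For small $r$, it contains the curves $s\mapsto sru_i$, and hence all the curves in the statement. □

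We can now prove the convergence theorem and the matching barriers.

**Theorem 3.7.** *Let $B$ be a closed ball in a Hadamard manifold $M$, let $a\in B^N$, and let $\beta$ be positive. Write $D=D(a)$ and $b=b_\beta(a)$. For a scheme $F$ with weights $\beta$ and the bifunctions (1.4), define*
$$x_1=F(a),\qquad x_{n+1}=F\big(J^{f_1}_{m/n}x_n,\dots,J^{f_N}_{m/n}x_n\big).\tag{3.9}$$

(i) *If $\sec\ge-\kappa$, $F$ is the finite sum (1.3) and $m=3$, then $d(x_n,b)\le18\kappa D^3n^{-2}$.*

(ii) *If $F=\Phi_\beta$ and $m=4$, then $d(x_n,b)\le CD^4n^{-3}$.*

(iii) *If $M$ is symmetric, $F=\Phi_\beta$ and $m=5$, then $d(x_n,b)\le CD^5n^{-4}$.*

*The constant $C$ depends only on $M$, $B$ and $\beta$.*

*Proof.* By Lemmas 3.2 and 3.3, inequality (2.7) holds in each case with some constant $C_0$. In case (i), $C_0=\frac23\kappa$.

**Step 1: A recursion for the error.** Put $e_n=d(x_n,b)$ and $t_n=m/(n+m)$. By (2.6), $J^{f_i}_{m/n}$ is a $(1-t_n)$-contraction that sends $b$ to $\exp_b(t_n\log_ba_i)$. These $N$ points lie in $B$ and have diameter at most $t_nD$. By (2.5), their barycenter is $b$. Hence (2.4) and (2.7) give
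$$e_{n+1}\le(1-t_n)e_n+C_0t_n^mD^m.$$

**Step 2: Solving the recursion.** Let $w_n=n(n+1)\cdots(n+m-1)$. Then $w_{n+1}(1-t_n)=w_n$ and $w_{n+1}t_n^m\le m^m$, so
$$w_{n+1}e_{n+1}\le w_ne_n+C_0m^mD^m.$$
Also $w_1e_1\le C_0m^mD^m$. Since $w_n\ge n^m$, we conclude that $e_n\le C_0m^mD^mn^{1-m}$. □

**Theorem 3.8 (Order barrier).** *Let $M$ be a Hadamard manifold, let $N\ge3$, and let $\beta$ be positive. Suppose that $\nabla R$ does not vanish identically on a closed ball $B$ of positive radius. Then:*

(i) *No scheme has order greater than $4$ for $\beta$.*

(ii) *There is $C>0$, and for every $\gamma>3$ there is $c_\gamma>0$, such that*
$$c_\gamma k^{-\gamma}\le E_k(B,\beta)\le Ck^{-3}\qquad(k\ge1).$$

*Proof.* Choose an interior point $o$ of $B$ at which $\nabla R\ne0$, and take $u,u^\perp$ from Lemma 3.5. By (2.5), the configurations $su$ and $su^\perp$ have barycenter $o$ for all real $s$.

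**Step 1: The order is at most four.** A scheme of higher order would satisfy $F(su)=o(s^4)$ and $F(su^\perp)=o(s^4)$ as $s\to0$. Every term on the left of (3.7) would then vanish, which is impossible.

**Step 2: The upper bound.** The iterate $x_n$ in Theorem 3.7(ii) is the value of a scheme of depth at most $n(1+\operatorname{depth}\Phi_\beta)$. This gives $E_k\le Ck^{-3}$.

**Step 3: The lower bound.** Fix an integer $m>4$. Choose $r$ so small that Lemma 3.6 applies to both $u$ and $u^\perp$, and that $sru,sru^\perp\in B^N$ for $|s|\le1$.

Let $F$ have depth at most $k$, and let $\mathcal E$ be its maximal error on $B^N$. The argument of Step 1 shows that $\mathcal E>0$, and we may assume $\mathcal E\le1$. The curve $e(s)=F(sru)$ satisfies $|e(s)|\le\mathcal E$, and its $C^m$ norm is bounded independently of $F$. Its Taylor polynomial of degree $m-1$ is therefore bounded by $C_m\mathcal E$ for $|s|\le\mathcal E^{1/m}$. After rescaling, equivalence of norms on polynomials of bounded degree yields
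$$|e^{(j)}(0)|\le C_m'\mathcal E^{1-j/m}\le C'_m\mathcal E^{1-4/m}\qquad(j\le4).$$
The same holds for $u^\perp$. Since $e'(0)=rF^{[1]}(u)$ and $e^{(4)}(0)=24r^4F^{[4]}(u)$, inequality (3.7) gives
$$\mathcal E\ge c_mk^{-3m/(m-4)}.$$
It remains to choose $m$ with $3m/(m-4)\le\gamma$. □

Combining Lemma 3.3, Theorem 3.7(iii) and Theorem 3.8 gives the following characterization.

**Corollary 3.9.** *Let $M$ be a Hadamard manifold, let $N\ge3$, and let $\beta$ be positive. The following are equivalent.*

(i) *$M$ is symmetric.*

(ii) *Some scheme has order greater than $4$ for $\beta$.*

(iii) *For every closed ball $B$, there is $\gamma>3$ with $E_k(B,\beta)=O(k^{-\gamma})$.*

We next allow the coefficients to depend on the data. On the open unit ball of $\mathbb R^3$, write $w=(Y,z)$ with $Y\in\mathbb R^2$, and put
$$\sigma=1-|w|^2,\qquad\varrho=\sqrt{|w|^2+\delta^2},\qquad U=z/\varrho,\qquad Kw=(-w_2,w_1,0).$$
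Let $M_{\varepsilon,\delta}$ be this ball with the metric whose inverse matrix is
$$\sigma\big(I-w\otimes w+\varepsilon U\,Kw\otimes Kw\big).\tag{3.10}$$
For $\varepsilon=0$, this is the Klein model of hyperbolic space.

**Theorem 3.10.** *There are absolute constants $\varepsilon_0,c,C>0$ with the following properties. For $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1$, the space $M_{\varepsilon,\delta}$ is a real-analytic Hadamard manifold with $|\sec+1|\le C\varepsilon$. For $0<r\le\frac12$, the equally weighted barycenter of*
$$a_j=r\big(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3,\ 0\big),\qquad j=1,2,3,$$
*is the origin, and*
$$d\big(0,\operatorname{co}_k\{a_1,a_2,a_3\}\big)\ge\frac{c\,\varepsilon r^4}{\delta k^3}\qquad\text{for all integers }k\ge r/\delta.\tag{3.11}$$

*Proof.* Throughout, $C$ denotes absolute constants and $\varepsilon_0\le1$.

**Step 1: The curvature bound.** We show that the tensor $\sigma U\,Kw\otimes Kw$ and its first two hyperbolic covariant derivatives are bounded uniformly in $\delta$. On $|w|\le\frac12$, this follows from the Euclidean estimates $|D^jU|\le C\varrho^{-j}$ for $j\le2$ and $|Kw|\le\varrho$.

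On $|w|\ge\frac12$, use the hyperboloid coordinates $X_0=\sigma^{-1/2}$ and $X_i=w_iX_0$. With respect to the hyperbolic metric $\mathsf g_0$, they satisfy $|dX_i|\le X_0$ and $\nabla^2X_i=X_i\mathsf g_0$ for $0\le i\le3$. Hence the $w_i$, and therefore $U$, are bounded together with two covariant derivatives. The field $Kw$ is dual to $\vartheta=X_1dX_2-X_2dX_1$, and
$$|\vartheta|^2=X_1^2+X_2^2,\qquad|\nabla\vartheta|^2=2(1+X_1^2+X_2^2),\qquad|\nabla^2\vartheta|\le C|\vartheta|.$$
So $\sigma^{1/2}Kw=X_0^{-1}Kw$ is also bounded together with two covariant derivatives.

For small $\varepsilon$, the analytic metric (3.10) is thus uniformly $C\varepsilon$-close to $\mathsf g_0$ in $C^2$. It is complete, and $|\sec+1|\le C\varepsilon<1$.

**Step 2: The geodesic equations.** From now on, norms and gradients are Euclidean. The Hamiltonian of the geodesic flow is
$$H=\tfrac12\sigma\big(|\xi|^2-\mu^2+\varepsilon UL^2\big),\qquad\mu=\langle w,\xi\rangle,\qquad L=\langle Kw,\xi\rangle.$$
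By rotational invariance, $L$ is constant on each geodesic. In the parameter $s$ defined by $ds=\sigma\,dt$, Hamilton's equations are
$$w'=\xi-\mu w+\varepsilon ULKw,\qquad \xi'=\mu\xi-\tfrac\varepsilon2L^2\nabla U+2H\sigma^{-2}w+\varepsilon ULK\xi.$$

Let $\alpha'=\varepsilon UL$, and put $\tilde w=e^{-\alpha K}w=(y,z)$ and $\tilde\xi=e^{-\alpha K}\xi$. These satisfy the same equations without the terms containing $K$. In particular, $L=y\wedge y'$ and
$$\mu'=|\xi|^2-\tfrac\varepsilon2L^2\langle\tilde w,\nabla U(\tilde w)\rangle+2H\sigma^{-2}|w|^2.$$
Differentiating $\tilde w'=\tilde\xi-\mu\tilde w$ and substituting the formula for $H$ gives
$$\tilde w''=-\tfrac\varepsilon2L^2\Big[\nabla U(\tilde w)-\big(2U+\langle\tilde w,\nabla U(\tilde w)\rangle\big)\tilde w\Big].\tag{3.12}$$
The third component is
$$z''=-\frac{\varepsilon L^2}{2\varrho}\Big[1-\frac{z^2}{\varrho^2}-\Big(2+\frac{\delta^2}{\varrho^2}\Big)z^2\Big].$$
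Consequently,
$$z''\le-\frac{3\varepsilon L^2}{8\varrho}\qquad\text{wherever }|z|\le\delta/4.\tag{3.13}$$

Geodesics through the origin have $L=0$, so they agree with the hyperbolic ones. Thus $d(0,w)=\operatorname{artanh}|w|\ge|w|$, and (2.5) shows that the origin is the barycenter of the $a_j$.

The set $\{|w|\le\frac12\}$ is a metric ball, so it is convex. Consider a nonconstant geodesic segment in it, with speed chosen so that $s$ runs over $[0,1]$. Its length is $\int_0^1\sqrt{2H}\,\sigma^{-1}ds\ge\sqrt{2H}$. Hence $|\xi|$ and $|\tilde w'|$ are at most $C$, and $|L|\le C|y|\le C\varrho$ along the segment. Since $|U|\le1$ and $|\nabla U|\le2/\varrho$, we obtain
$$|y''|\le CL^2/\varrho\le C|L|,\qquad|\alpha'|\le|L|,\qquad|\alpha''||y|\le C|L|.$$
The curve $Y$ is obtained by rotating $y$ through the angle $\alpha$. Therefore, for all $s\in[0,1]$,
$$|L|\le C|Y|,\qquad|Y''|\le C|L|,\qquad|Y\wedge Y'|=\big|L+\alpha'|y|^2\big|\le2|L|.\tag{3.14}$$

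**Step 3: The half-ball $B^+=\{|w|\le\frac12,\ z\ge0\}$ is convex.** The minimum of $z$ on a segment is a continuous function of its endpoints in $B^+\times B^+$. It cannot lie in $[-\delta/4,0)$. Indeed, by (3.13), $z$ would then be concave on an arc on which it is negative and at whose ends it vanishes. The minimum is nonnegative when the endpoints coincide. Since $B^+\times B^+$ is connected, it is always nonnegative.

**Step 4: A function that decreases slowly under convex combinations.** For $0<\tau\le\delta$, put
$$\Lambda=\frac{264\,\delta}{\varepsilon\tau^3},\qquad\Psi(w)=\phi(Y)+\Lambda z.$$
We claim that there is an absolute constant $C_1\ge1$ with the following property. If $\Psi_0\le\frac12$ and $\Psi\ge\Psi_0$ at two points of $B^+$, then $\Psi\ge\Psi_0-C_1\tau$ on the segment joining them.

It suffices to consider the closure of a component of $\{\Psi<\Psi_0\}$ on this segment. Parametrize it by $s\in[0,1]$ as in Step 2. Then $\Psi=\Psi_0$ at both ends. Since $\phi\ge-\frac12$, we have $0\le z\le1/\Lambda\le\delta/4$ on the arc. Thus (3.13) applies throughout.

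Suppose first that $|Y(s_1)|<\tau$ for some $s_1$. By (3.14), $|L|\le C\tau$ and
$$|Y(s)-(s-s_1)Y'(s_1)|\le C\tau.$$
By (3.5), $\phi(Y(s))$ is within $C\tau$ of an affine function. Hence $\Psi$ is within $C\tau$ of a concave function, which proves the claim in this case.

Suppose instead that $|Y|\ge\tau$ throughout. Then $\varrho\le|Y|+\frac54\delta\le3\delta|Y|/\tau$. By (3.5), (3.13) and (3.14),
$$\Psi''\le\frac{32L^2}{|Y|^3}+C|L|-\frac{33L^2}{\tau^2|Y|}\le C|L|-\frac{L^2}\tau\le\frac{C^2\tau}4.$$
Since $\Psi=\Psi_0$ at both ends, the claim follows again.

**Step 5: Conclusion.** Take $\tau=r/(2C_1k)$, which is at most $\delta$. We have $\Psi(a_j)=r$. By Steps 3 and 4, every $w\in\operatorname{co}_k\{a_1,a_2,a_3\}$ satisfies
$$r/2=r-kC_1\tau\le\Psi(w)\le2\Lambda|w|.$$
Thus $d(0,w)\ge r/(4\Lambda)$, which is (3.11). □

Taking $\delta=1$ and $\delta=r/k$, respectively, and noting that $D(a)\le3r$, we obtain the following.

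**Corollary 3.11.** *Let $0<\eta<1$. There is $c_\eta>0$ for which the following hold, with $b$ denoting the equally weighted barycenter.*

(i) *There is a real-analytic Hadamard 3-manifold with $|\sec+1|\le\eta$ containing triples $a$ of arbitrarily small positive diameter such that*
$$d\big(b,\operatorname{co}_k\{a_1,a_2,a_3\}\big)\ge c_\eta D(a)^4k^{-3}\qquad\text{for all }k\ge1.$$
*In particular, $b$ is not in the convex hull of the triple.*

(ii) *For each $k\ge1$, there are a real-analytic Hadamard 3-manifold with $|\sec+1|\le\eta$ and a triple with $\frac12\le D(a)\le\frac32$ such that*
$$d\big(b,\operatorname{co}_k\{a_1,a_2,a_3\}\big)\ge c_\eta k^{-2}.$$

*Hence the rates in Theorem 3.7(i) and (ii) are optimal in the worst case among all constructions by convex combinations of the data.*

**Remark 3.12.** Theorem 3.8 needs fixed coefficients. On a Hadamard surface, the barycenter of three points lies in their filled triangle, so two combinations with suitably chosen coefficients reach it. On symmetric spaces we have only shown that the barrier can be passed, and we do not claim that order five is optimal there.

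## 4. APPLICATION TO OPTIMIZATION PROBLEMS

We now express the lower bounds in terms of proximal methods. In Subsections 4.1 and 4.3, the manifold is $M_{\varepsilon,1}$ and $a_1,a_2,a_3$ are the points of Theorem 3.10.

### 4.1. Minimization problem

Consider minimizing the analytic, strongly convex function $\frac12\sum_{i=1}^3d^2(\cdot,a_i)$. This is the EP for $f_1+f_2+f_3$, and its solution is the origin. By (2.6), a method that starts from the $a_i$ and performs $k$ rounds of resolvent evaluations and two-point combinations stays in $\operatorname{co}_k\{a_1,a_2,a_3\}$. Its error is therefore at least $ck^{-3}$, even with adaptive or random parameters. Algorithm (3.9) with $F=\Phi_\beta$ and $m=4$ attains this rate.

The bound persists, with a smaller constant, if we add finitely many starting points in $B^+$ with $z>0$. Indeed, $\Psi\ge r$ at these points once $k$ is large, so Step 5 applies unchanged. In particular, take $T=I$ in (1.2), let $g$ be constant, and let $x_1$ and the value of $g$ be such points. Then $d(x_n,0)\ge cn^{-3}$ for every choice of the parameters.

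### 4.2. The resolvent of a sum

Let $M$ be any Hadamard manifold, let $f_1,f_2$ be given by (1.4), and fix $\lambda>0$. Then
$$J_\lambda^{f_1+f_2}x=b_\beta(x,a_1,a_2),\qquad\beta=\frac{(1,\lambda,\lambda)}{1+2\lambda}.$$
Every fixed finite formula built from resolvents of $f_1,f_2$ and convex combinations is a scheme in $(x,a_1,a_2)$. By Corollary 3.9, such a formula can approximate the resolvent of the sum with error $O(D(x,a_1,a_2)^m)$ on every ball, for some $m>4$, only if $M$ is symmetric.

### 4.3. Convex feasibility problem

Let $C_i$ be the closed ball with centre $a_i$ and radius $d(0,a_i)$. A point $x\in C_1\cap C_2\cap C_3$ satisfies $\sum_id^2(x,a_i)\le\sum_id^2(0,a_i)$, so $x=0$ by uniqueness of the barycenter. In a Hilbert space, finitely many closed balls with a common point always meet in the convex hull of their centres. By Theorem 3.10, this fails for three balls in $M_{\varepsilon,1}$.

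The projection of $x$ onto $C_i$ lies on the segment from $x$ to $a_i$. Consequently, every method built from these projections and convex combinations, started at the centres, remains at distance at least $ck^{-3}$ from the feasible point after $k$ rounds.
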